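# A Short Proof of the Sample Complexity of Time-dependent Hamiltonian Learning via Continuous Weak Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous weak measurements allow the Hamiltonian of a driven quantum processor to be reconstructed without stopping its evolution. Jiménez-Rodríguez, Franceschetto, Acín, and Pereira recently bounded the number of trajectories that suffice for this task in sparse many-body systems. Here we give a simpler, self-contained proof of their theorem. We substitute the true dynamics into the equations solved by the protocol, which removes the need for a matrix-perturbation analysis. We then control all the measurement noise at once by convexity, without union bounds. The proof covers the same derivative estimators and integration schemes, with the same deterministic bias. It also improves the result: for $n$ qubits, $S$ probes, and failure probability $\delta$, the factor $\log(2Sn/\delta)$ in the sample complexity becomes $\log(2/\delta)$.

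## I. Introduction

Calibrating a quantum device requires knowing which interactions are present and how strong they are [1]. Hamiltonian learning (HL) extracts this information from measurements. For static generators, locality makes the task tractable, whether the data come from stationary states [2] or from controlled dynamics [3].

Driven devices pose a harder problem, since each coefficient becomes a function of time. Stilck França *et al.* [4] learn such functions from projective measurements at selected times, provided that they are well approximated within a known family. Siva *et al.* [5] instead monitor the qubits continuously, alternating between a linear inversion for the Hamiltonian and a numerical update of the state. Jiménez-Rodríguez, Franceschetto, Acín, and Pereira [6] extended this second strategy to sparse many-body systems and proved an error bound and a sample-complexity theorem for it. Their proof, the only one we know of, treats each local inversion as a perturbation of an ideal one. It bounds the errors in the matrices and in the data entry by entry, and joins the local guarantees through union bounds.

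In this work, we reach their theorem by a shorter route, based on two observations. (i) When the true coefficients are substituted into the empirical equations, each row of the reconstruction matrix collapses to the expectation value of one observable. The ideal matrices therefore never need to be introduced. (ii) The norm of the noise is built from elementary sample means by taking convex combinations and a root mean square. Both operations preserve a bound on the expected hyperbolic cosine, regardless of correlations, so one application of Markov's inequality handles all sites and probes.

The tools are classical. Substituting an exact solution into a numerical scheme is the usual consistency and stability argument [7], and Etienney, Robin, and Rouchon use related residual estimates for Lindblad equations [8]. Pinelis [9] used the hyperbolic cosine of a norm to obtain dimension-free tail bounds, and our convexity step is of the kind familiar from Orlicz norms [10]. The formulation of the problem, its constants, and the splitting of the records into bounded and Gaussian parts come from Ref. [6], but none of the estimates proved there is assumed.

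Sections II and III recall the model and the protocol. Section IV states the results and compares the two arguments, and Sec. V draws two further consequences. The complete proof is in Appendix A.

## II. Preliminaries

An $n$-qubit system evolves under

$$
H(t)=\sum_{m=1}^{r}\mu_m(t)W_m ,
$$

where the Pauli strings $W_m$ are known. The task is to estimate $\boldsymbol\mu(t)\in\mathbb R^r$ in Euclidean norm at a time $t_k=k\Delta t$. For operators, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ is the operator norm.

### A. Continuous weak measurements

The experiment uses $S$ known probe states $\rho_s(0)$, each prepared in $N_s$ independent runs. Monitoring the Pauli observables $Z_j$ dephases the qubits at known rates $\Gamma_j>0$, so the average states obey

$$
\dot\rho_s=\mathcal L_t(\rho_s)=-i[H(t),\rho_s]+\sum_{j=1}^n\frac{\Gamma_j}{2}\left(Z_j\rho_sZ_j-\rho_s\right). \tag{1}
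$$

In run $\nu$ of probe $s$, the sample recorded at site $j$ and time $t_l$ is

$$
z^{(s)}_{j,\nu}(t_l)=u^{(s)}_{j,\nu}(t_l)+g^{(s)}_{j,\nu}(t_l).
$$

The signal $u$ lies in $[-1,1]$ and has mean $z_j^{(s)}(t_l)=\mathrm{Tr}[Z_j\rho_s(t_l)]$. The detector noise $g$ is a centered Gaussian of variance $1/(2\Gamma_j\Delta t)$, independent from one time step to another. Within a run, we allow arbitrary correlations between signal and noise, between signals at different times, and between sites.

### B. Sparse interactions

Suppose that the support of each $W_m$ intersects those of at most $\mathcal D$ other terms. The *active neighborhood* of site $j$ is

$$
\mathcal N(j)=\{W_m:[Z_j,W_m]\neq0\}.
$$

All its members act on qubit $j$, so $|\mathcal N(j)|\le\mathcal D+1$. We write $\boldsymbol\mu_{\mathcal N(j)}$ for their coefficients. As in Ref. [6], coefficients outside every active neighborhood are not learning targets and are taken to be known.

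## III. Protocol description

### A. Reconstruction steps

The protocol of Refs. [5, 6] starts from $\hat\rho_s(0)=\rho_s(0)$ and performs four operations at each time $t_l$.

1. *Differentiate the records.* Given a fixed nonzero vector of weights $w=(w_a)_{a\in I}$, with $I\subset\mathbb Z$ finite, form
$$
d\hat\Sigma_j^{(s)}(t_l)=\frac1{N_s\Delta t}\sum_{\nu=1}^{N_s}\sum_{a\in I}w_a\,z^{(s)}_{j,\nu}(t_{l+a}).
$$
We denote its expectation by $d\Sigma_j^{(s)}(t_l)$.

2. *Solve the local problems.* For each nonempty $\mathcal N(j)$, collect these $S$ numbers in a vector $d\hat{\boldsymbol\Sigma}_j$ and compute
$$
\hat{\boldsymbol\mu}_j=\hat{\mathsf M}_j^{+}\,d\hat{\boldsymbol\Sigma}_j,\qquad
(\hat{\mathsf M}_j)_{sm}=-i\,\mathrm{Tr}\big([Z_j,W_m]\hat\rho_s(t_l)\big). \tag{2}
$$
The columns run over $W_m\in\mathcal N(j)$, and $+$ denotes the pseudoinverse.

3. *Merge the estimates.* Obtain $\hat{\boldsymbol\mu}(t_l)$, and hence $\hat H(t_l)$, by averaging the local estimates of each coefficient. The error of an average does not exceed the largest error being averaged, so
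$$
\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\le\sum_j\|\hat{\boldsymbol\mu}_j-\boldsymbol\mu_{\mathcal N(j)}\|_2^2 . \tag{3}
$$
As in the analysis of Ref. [6], any other merging rule satisfying Eq. (3) is allowed.

4. *Propagate the probes.* Set
$$
\hat\rho_s(t_{l+1})=\hat\rho_s(t_l)+\Delta t\,\Psi_l[\hat H](\hat\rho_s). \tag{4}
$$
The scheme is causal: $\Psi_l[\hat H]$ is a linear, Hermiticity-preserving function of the states at $t_0,\dots,t_l$, and uses $\hat H$ only at those times.

### B. Accuracy parameters

Fix a reconstruction time $t_k$. The derivative estimator has order $q$ and constant $B$ if, for all $j$ and $s$,

$$
\big|d\Sigma_j^{(s)}(t_k)-\dot z_j^{(s)}(t_k)\big|\le B\Delta t^q. \tag{5}
$$

Let $L>0$ be a trace-norm Lipschitz constant of $\mathcal L_t$. Let $\Delta H_{\max}=\max_{l<k}\|\hat H(t_l)-H(t_l)\|_\infty$, which is zero for $k=0$. The order $p$ of the integration scheme and its constants $C\geq0$ and $\gamma\ge1$ are specified by

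$$
\big\|\rho_s(t_l)+\Delta t\,\Psi_l[H](\rho_s)-\rho_s(t_{l+1})\big\|_1\le C\Delta t^{p+1}, \tag{6a}
$$

$$
\big\|\Psi_l[H](X)\big\|_1\le\gamma L\max_{l'\le l}\|X_{l'}\|_1, \tag{6b}
$$

$$
\big\|\Psi_l[\hat H](X)-\Psi_l[H](X)\big\|_1\le2\gamma\,\Delta H_{\max}\max_{l'\le l}\|X_{l'}\|_1 . \tag{6c}
$$

These conditions apply to all probes, all Hermitian sequences $X$, and all $l<k$, including the starting steps of a multistep method. They restate the definitions of the constants in Appendix A3 of Ref. [6]. The Euler scheme $\Psi_l[H](X)=\mathcal L_{t_l}(X_l)$ has $p=\gamma=1$ for smooth $H$.

## IV. Error bounds and sample complexity

Write $\Gamma_{\min}=\min_j\Gamma_j$ and $\bar L=L+2\Delta H_{\max}$. Let $\sigma$ be the least singular value among the matrices $\hat{\mathsf M}_j$ at time $t_k$, and set

$$
\kappa_w=\|w\|_1+\frac{\|w\|_2}{\sqrt{2\Gamma_{\min}\Delta t}},\qquad
\mu_{\max}=\sup_{t\le t_k}\max_j\|\boldsymbol\mu_{\mathcal N(j)}(t)\|_2 .
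$$

The deterministic bias of Ref. [6] is

$$
B_{\rm det}=\sqrt S\,B\Delta t^q+2\sqrt{S(\mathcal D+1)}\;\frac{e^{\gamma\bar Lt_k}-1}{\bar L}\,\big(2\Delta H_{\max}+C\Delta t^p\big)\,\mu_{\max}. \tag{7}
$$

**Proposition 1 (Reconstruction error).** *Fix $t_k$, $N_s$, and $\delta\in(0,1)$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$
\|\hat{\boldsymbol\mu}(t_k)-\boldsymbol\mu(t_k)\|_2\le\frac{\sqrt n}{\sigma}\left[\frac{\kappa_w}{\Delta t}\sqrt{\frac{2S}{N_s}\log\frac2\delta}+B_{\rm det}\right] \tag{8}
$$

*whenever the matrices $\hat{\mathsf M}_j$ at time $t_k$ have full column rank.*

Both $\sigma$ and $B_{\rm det}$ depend on earlier reconstruction steps, and hence on the data. As in the proof in Ref. [6], $\delta$ bounds the probability that the finite differences at $t_k$ deviate too far from their means. All other estimates hold for every realization, so the reconstruction history need not be independent of these finite differences.

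We now outline the proof. Let $\boldsymbol\eta\in\mathbb R^{nS}$ be the noise vector, with entries

$$
\eta_{js}=d\hat\Sigma_j^{(s)}(t_k)-d\Sigma_j^{(s)}(t_k).
$$

Substituting the true coefficients into the local equations leaves the residuals $\mathbf R_j=d\hat{\boldsymbol\Sigma}_j-\hat{\mathsf M}_j\boldsymbol\mu_{\mathcal N(j)}$, and the local errors are exactly $\hat{\mathsf M}_j^+\mathbf R_j$. Each entry of $\mathbf R_j$ is the sum of $\eta_{js}$, the derivative bias, and the error in one expectation value. This leads to

$$
\sigma\,\|\hat{\boldsymbol\mu}(t_k)-\boldsymbol\mu(t_k)\|_2\le\|\boldsymbol\eta\|_2+\sqrt n\,B_{\rm det}. \tag{9}
$$

Convexity then gives a tail bound for the single random variable $\|\boldsymbol\eta\|_2$. The table shows which parts of the original argument are replaced.

| Step | Ref. [6] | Present proof |
|---|---|---|
| Inversion | Perturbation inequality, with the matrix error bounded entrywise, then in Frobenius and spectral norm | An exact identity and one observable per site |
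| Noise | Addition rule for dependent sub-Gaussian variables, entrywise tail bounds, and union bounds over probes and sites | Convexity and one Markov inequality |
| Propagation | Grönwall recursion with a further splitting for nonpositive iterates, summed as a geometric series | Residual of the exact states, giving a homogeneous Grönwall recursion for the same bound |

Solving Eq. (8) for $N_s$ gives the trajectory requirement.

**Theorem 1 (Sample complexity).** *Fix $t_k$, $N_s$, $\epsilon>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If the matrices $\hat{\mathsf M}_j$ at time $t_k$ have full column rank, $\epsilon\sigma>\sqrt n\,B_{\rm det}$, and*

$$
N_s\ge\frac{2\kappa_w^2Sn}{\Delta t^2}\,\frac{\log(2/\delta)}{\big(\epsilon\sigma-\sqrt n\,B_{\rm det}\big)^2}, \tag{10}
$$

*then $\|\hat{\boldsymbol\mu}(t_k)-\boldsymbol\mu(t_k)\|_2\le\epsilon$.*

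Proposition 2 and Theorem 1 of Ref. [6] are these two statements with $\log(2Sn/\delta)$ in place of $\log(2/\delta)$. Since $Sn\ge1$, both follow with all their constants. For $n=8$, $S=20$, and $\delta=0.05$, Eq. (10) lowers the sufficient number of trajectories by a factor of about $2.4$ at given $\sigma$ and $B_{\rm det}$.

**Main result.** *When the bias is small, in the sense that $\sqrt n\,B_{\rm det}\le\epsilon\sigma/2$, accuracy $\epsilon$ is reached with failure probability at most $\delta$ using*

$$
\mathcal O\!\left(\frac{\kappa_w^2Sn}{\Delta t^2\epsilon^2\sigma^2}\log\frac2\delta\right)
$$

*trajectories for each probe.*

## V. Conclusion and outlook

The sample-complexity theorem of Ref. [6] follows from a residual identity, a short induction, and one convexity argument. The same proof has two further consequences.

First, the root mean square in Appendix A1 can also run over $K$ reconstruction times, since it needs no independence. Together with Eq. (9), this shows that the accumulated error $\big(\sum_k\|\hat{\boldsymbol\mu}(t_k)-\boldsymbol\mu(t_k)\|_2^2\big)^{1/2}$ is, with probability at least $1-\delta$, at most $\sqrt K$ times the right-hand side of Eq. (8). Here $\sigma$ and $B_{\rm det}$ take their worst values over those times, and no factor $\log K$ appears.

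Second, suppose that each update applies a quantum channel to the current state, as the exponential of the reconstructed generator does. Channels contract the trace norm of Hermitian operators, a fact exploited in the same way in Ref. [8]. The first two terms on the right of Eq. (A4) then have a sum of norm at most $\|e_l\|_1$, so the residuals only add up. For such schemes, $e^{\gamma\bar Lt_k}-1$ in Eq. (7) can be replaced by $\gamma\bar Lt_k$.

Like the original guarantee, ours depends on the reconstruction history through $\sigma$ and $\Delta H_{\max}$. Controlling these quantities in advance is a separate problem, which we have not addressed.

## Appendix A: Proof of the reconstruction-error bound

### 1. Concentration of the noise vector

We use Hoeffding's lemma [11]: a random variable $u\in[-1,1]$ satisfies $\mathbb E\,e^{\theta(u-\mathbb Eu)}\le e^{\theta^2/2}$ for all real $\theta$. Indeed, the logarithm of the left-hand side vanishes at $\theta=0$ together with its first derivative. Its second derivative is the variance of $u$ under a reweighted distribution, and so is at most one.

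Set $\lambda=\sqrt{2\log(2/\delta)}$ and consider the following property of a real random variable $V$:

$$
\mathbb E\cosh(\lambda V)\le e^{\lambda^2/2}. \tag{A1}
$$

The function $\cosh(\lambda x)$ is convex, and so is $\cosh(\lambda\sqrt x)=\sum_{m\geq0}\lambda^{2m}x^m/(2m)!$ for $x\ge0$. Hence, *if finitely many variables satisfy Eq. (A1), so do their convex combinations and their root mean square*, whatever their joint distribution.

Fix $j$ and $s$, omit them from the records, and define

$$
U_a=\frac{\operatorname{sgn}w_a}{\sqrt{N_s}}\sum_\nu\big[u_\nu(t_{k+a})-z(t_{k+a})\big],\qquad
G=\frac{\sqrt{2\Gamma_{\min}\Delta t}}{\|w\|_2\sqrt{N_s}}\sum_{\nu,a}w_a\,g_\nu(t_{k+a}).
$$

Each $U_a$ satisfies Eq. (A1), by the independence of the runs and Hoeffding's lemma with $\theta=\pm\lambda/\sqrt{N_s}$. So does $G$, which is a centered Gaussian of variance $\Gamma_{\min}/\Gamma_j\le1$. By the definition of $\kappa_w$,

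$$
\frac{\sqrt{N_s}\,\Delta t}{\kappa_w}\,\eta_{js}=\sum_{a\in I}\frac{|w_a|}{\kappa_w}\,U_a+\frac{\|w\|_2}{\kappa_w\sqrt{2\Gamma_{\min}\Delta t}}\,G \tag{A2}
$$

is a convex combination of these variables. The root mean square $V$ of the $nS$ quantities (A2) therefore satisfies Eq. (A1) as well. Markov's inequality gives

$$
\Pr(V>\lambda)\le\frac{e^{\lambda^2/2}}{\cosh(\lambda^2)}\le2e^{-\lambda^2/2}=\delta .
$$

We take $\mathcal E$ to be the event $V\le\lambda$, which reads

$$
\|\boldsymbol\eta\|_2\le\frac{\kappa_w}{\Delta t}\sqrt{\frac{2Sn}{N_s}\log\frac2\delta}. \tag{A3}
$$

### 2. Residual of the state update

Fix a probe and omit its label. Let $e_l=\hat\rho(t_l)-\rho(t_l)$ and $\beta=(2\Delta H_{\max}+C\Delta t^p)/\bar L$. For $l<k$, the linearity of Eq. (4) gives

$$
e_{l+1}=e_l+\Delta t\,\Psi_l[\hat H](e)+\Big[\rho(t_l)+\Delta t\,\Psi_l[\hat H](\rho)-\rho(t_{l+1})\Big]. \tag{A4}
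$$

The bracket involves only exact states, which have trace norm one. By Eqs. (6a) and (6c), its norm is at most $C\Delta t^{p+1}+2\gamma\Delta t\,\Delta H_{\max}\le\gamma\bar L\Delta t\,\beta$. By Eqs. (6b) and (6c), $\|\Psi_l[\hat H](e)\|_1\le\gamma\bar L\max_{l'\le l}\|e_{l'}\|_1$. Thus

$$
\|e_{l+1}\|_1+\beta\le(1+\gamma\bar L\Delta t)\max_{l'\le l}\big(\|e_{l'}\|_1+\beta\big).
$$

Since $e_0=0$ and $1+x\le e^x$, induction yields

$$
\|e_k\|_1\le\beta\big(e^{\gamma\bar Lt_k}-1\big). \tag{A5}
$$

### 3. Residual of the inversion and proof of Theorem 1

All quantities are now evaluated at $t_k$. Define the observable $A_j=-i[Z_j,H]$. Only the terms in $\mathcal N(j)$ contribute to it, so

$$
\|A_j\|_\infty\le2\|\boldsymbol\mu_{\mathcal N(j)}\|_1\le2\sqrt{\mathcal D+1}\,\mu_{\max}. \tag{A6}
$$

Equation (2) gives $(\hat{\mathsf M}_j\boldsymbol\mu_{\mathcal N(j)})_s=\mathrm{Tr}[A_j\hat\rho_s]$. Equation (1) gives $\dot z_j^{(s)}=\mathrm{Tr}[A_j\rho_s]$, because $Z_j$ commutes with all the dephasing operators. The residual $\mathbf R_j=d\hat{\boldsymbol\Sigma}_j-\hat{\mathsf M}_j\boldsymbol\mu_{\mathcal N(j)}$ therefore has entries

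$$
R_{js}=\eta_{js}+\big(d\Sigma_j^{(s)}-\dot z_j^{(s)}\big)+\mathrm{Tr}\big[A_j(\rho_s-\hat\rho_s)\big].
$$

Using Eqs. (5), (A5), and (A6), together with $|\mathrm{Tr}[AX]|\le\|A\|_\infty\|X\|_1$, we obtain

$$
|R_{js}-\eta_{js}|\le B\Delta t^q+2\sqrt{\mathcal D+1}\,\mu_{\max}\,\beta\big(e^{\gamma\bar Lt_k}-1\big)=\frac{B_{\rm det}}{\sqrt S}.
$$

Full column rank means that $\hat{\mathsf M}_j^+$ is a left inverse of $\hat{\mathsf M}_j$, with norm at most $1/\sigma$. Hence $\hat{\boldsymbol\mu}_j-\boldsymbol\mu_{\mathcal N(j)}=\hat{\mathsf M}_j^+\mathbf R_j$, and Eq. (3) gives

$$
\sigma\,\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\le\Big(\sum_{j,s}R_{js}^2\Big)^{1/2}\le\|\boldsymbol\eta\|_2+\sqrt n\,B_{\rm det}.
$$

This is Eq. (9), and inserting Eq. (A3) proves Proposition 1. Under the hypotheses of Theorem 1, the right-hand side of Eq. (A3) is at most $\epsilon\sigma-\sqrt n\,B_{\rm det}$. On $\mathcal E$, the error is then at most $\epsilon$, which proves Theorem 1. $\square$
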